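# On the Number of Separated Peaks of the Distance to a Given Point over an Intersection of Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance to a point $C_0$ over an intersection $\mathcal Q$ of $m$ equal balls in $\mathbb R^n$, assuming that $\mathcal Q$ lies in the interior of the convex hull of the centers. Costandin proved that the maximizer is unique when $C_0$ is inside a simplicial facet of this hull. We measure how far such behavior extends by counting the connected components of the superlevel sets of the distance.

For $C_0$ on the boundary of the hull there is at most one component. For $C_0$ inside, the number is at most McMullen's bound on the vertices of an $n$-polytope with $m$ facets. For every fixed odd $n\ge3$ we attain this bound up to a factor $1-o(1)$ as $m\to\infty$, with $C_0$ arbitrarily close to the centroid of a facet. The standard examples, products of polygons, fall short by a factor exponential in $n$.

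The examples come from a result on unions of balls of unrestricted radii. For fixed $k$, a union of $m$ balls in $\mathbb R^{2k}$ can enclose $(2/k!-o(1))m^k$ voids, and this constant is optimal. In $\mathbb R^3$ we obtain $m^2/3-O(m)$ voids, improving the constant $1/4$ without determining the optimum.

## 1 Introduction

Let $m>n\ge3$, $r>0$ and $C_0,C_1,\dots,C_m\in\mathbb R^n$. For $R>0$ put
$$
\mathcal Q=\bigcap_{i=1}^m\bar{\mathcal B}(C_i,r),\qquad
\mathcal K=\operatorname{conv}(C_1,\dots,C_m),\qquad
\mathcal L_R=\{x\in\mathcal Q:\|x-C_0\|\ge R\}.
$$
We are concerned with the problem
$$
\max_{x\in\mathcal Q}\|x-C_0\| \tag{1}
$$
under the hypothesis used by Costandin [3],
$$
\mathcal Q\subseteq\operatorname{int}\mathcal K. \tag{2}
$$

We call the connected components of $\mathcal L_R$ the *peaks* at level $R$. If (1) has finitely many solutions, they are the peaks at the optimal level. At a lower level, the peaks are the regions between which no feasible path can pass without dropping below $R$. Let $M(n,m)$ be the largest number of peaks, over all instances satisfying (2) and all $C_0$ and $R$.

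A *void* of a finite union of closed balls is a bounded component of its complement. Let $V(d,m)$ be the largest number of voids of at most $m$ balls in $\mathbb R^d$, with arbitrary radii.

The relevant earlier results are the following.

1. If $C_0\notin\operatorname{int}\mathcal K$ and $\mathcal Q$ has an interior point, the semidefinite relaxation of (1) is exact [8, Theorem 5]. If (2) holds and $C_0$ is in the relative interior of a facet containing exactly $n$ centers, the solution is unique [3, Corollary 1]. It is proposed in [3] to pass from such facet points to nearby interior points.

2. By McMullen's Upper Bound Theorem [7], a bounded polyhedron given by $m$ inequalities in $\mathbb R^n$ has at most
$$
\Phi(n,m)=\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}
$$
vertices. For fixed $k$, one has $\Phi(2k+1,m)=\frac2{k!}m^k+O(m^{k-1})$.

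3. Duals of cyclic polytopes attain $\Phi$, but they do not fit a sphere well. They are not inscribable when $m\ge n+4\ge8$ [4]. For even $n\ge4$ and large $m$, they have no realization whose vertices all avoid a ball while all edges cut it [2].

4. A product of $k$ regular polygons is inscribed in a sphere, and so is a prism over it. Shrinking the sphere slightly and projecting stereographically gives $(1-o(1))(m/k)^k$ voids in $\mathbb R^{2k-1}$, and twice as many in $\mathbb R^{2k}$. This is asymptotically a fraction $k!/k^k$ of McMullen's bound. Edelsbrunner and Pach [5] attain the correct order of magnitude with congruent balls, including $(m/2-1)^2$ voids in $\mathbb R^3$ for even $m$. We know of no earlier construction with better leading constants than the products, even for unequal radii.

We remove the factor $k!/k^k$ for odd $n$. For fixed $k\ge1$ and $m\to\infty$, we prove
$$
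M(2k+1,m)=\Big(\frac2{k!}+o(1)\Big)m^k,\qquad V(2k,m)=\Big(\frac2{k!}+o(1)\Big)m^k .
$$
The examples for $M$ have $C_0$ arbitrarily close to a facet, although under (2) a point on the facet has at most one peak at every level. We also prove that $M(4,m)$ and $V(3,m)$ are at least $m^2/3-O(m)$. The peaks in these examples are not claimed to have exactly equal heights.

## 2 Geometry Results

This section constructs the unions of balls. We first describe voids in a way that survives passage to a limit.

Let $\mathcal F$ be a finite family of continuous functions on $\mathbb R^d$ or on a sphere. A compact set $U$ is a *pocket* of $\mathcal F$ if

- all the functions are positive at some point of $U$, called a *witness*, and
- at each point of $\partial U$ at least one function is negative.

We say that $\mathcal F$ *has $N$ pockets* if it has $N$ pairwise disjoint ones. A *ball function* is a function $\kappa\|x\|^2+b^Tx+c$ with $\kappa>0$.

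**Lemma 1.** *A pocket $U$ is preserved by each of the following operations:*

1. *perturbing the functions by a sufficiently small amount, uniformly on $U$;*
2. *multiplying them by positive functions, or changing coordinates homeomorphically near $U$;*
3. *adjoining functions that are positive on $U$.*

*Moreover, $V(d,m)$ is the largest number of pockets of a family of at most $m$ ball functions on $\mathbb R^d$.*

*Proof.* The function $\min\mathcal F$ is continuous and $\partial U$ is compact, which gives the first assertion. The next two are immediate.

The component of $\{\min\mathcal F>0\}$ containing a witness misses $\partial U$, so it lies in $U$. Thus disjoint pockets of ball functions give distinct voids. Functions that are never negative can be discarded first.

Conversely, let $\Omega$ be a void of the balls $\{f\le0\}$, $f\in\mathcal F$. For small $\gamma>0$, the set $\{x\in\Omega:\min\mathcal F(x)\ge\gamma\}$ is a pocket of the functions $f-2\gamma$. ∎

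The main construction uses $t$ groups of $s$ half-spaces. Every choice of $k$ groups produces $(s-1)^k$ corners, and a single quadric cuts off all these corners from one another. Since the number of quadrics does not depend on $s$, their cost will be negligible.

Locally the construction is a deformed product of polygons in the sense of Amenta and Ziegler [1]. Its alternating deformation is related to the large shadow of the Klee–Minty cube [6] and to the sawtooth approximation of $x^2$ [9]. The rescaling between groups imitates widely spaced points on the moment curve. The additional difficulty is that each group must be able to serve as any factor of the product. We handle this by ordering its members differently for each position.

For $f=(f_0,\dots,f_{2k})$ and $0\le j\le k$, define an affine function of $y=(y_0,\dots,y_{2j-1})\in\mathbb R^{2j}$ by
$$
f^{[j]}(y)=f_{2j}+\sum_{i<2j}f_iy_i .
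$$
A function on $\mathbb R^{2j}$ is *parabolic* if it equals $y_{2j-1}^2-\lambda(y)$ with $\lambda$ affine. Coordinates with a negative index are understood to be zero.

**Lemma 2.** *Let $k\ge1$, $t\ge0$, and let $s\ge2$ be even. There are a family $\mathcal F$ of $ts$ vectors in $\mathbb R^{2k+1}$ and, for each $0\le j\le k$, a family $\mathcal G_j$ of $\binom tj$ parabolic functions on $\mathbb R^{2j}$, such that*
$$
\{f^{[j]}:f\in\mathcal F\}\cup\mathcal G_j
$$
*has $\binom tj(s-1)^j$ pockets.*

*Proof.* We call these the pockets of *order* $j$, and use induction on $t$. For $t=0$ take $\mathcal G_0=\{1\}$ and let all other families be empty. The one-point space $\mathbb R^0$ is a pocket.

Suppose that the families and their pockets have been chosen for $t$. We add $s$ vectors to $\mathcal F$. For each $j\ge1$, we also add to $\mathcal G_j$ one function for each old member of $\mathcal G_{j-1}$. All old pockets will survive, and each old pocket of order $j-1$ will produce $s-1$ new pockets of order $j$. Pascal's rule then gives the required counts.

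*Step 1: the new vectors.* For $y_{2j-1}^2-\lambda(y)\in\mathcal G_j$, let $\lambda_i$ be the coefficient of $y_i$ in $\lambda$. Choose $T\ge1$ such that
$$
T^2>4\Big(\lambda_{2j-2}+\sum_{i<2j-2}\lambda_iu_i\Big) \tag{3}
$$
for all $j\ge1$, all members of $\mathcal G_j$, and all points $u$ of the pockets of order $j-1$.

We construct $s$ vectors $h$, starting from $h_0=1$ and appending two coordinates at each stage $j=1,\dots,k$. At the start of stage $j$, each vector has $h_{2j-2}>0$. For $j\ge2$ associate with it the numbers
$$
b=h_{2j-3}/h_{2j-2},\qquad c=h_{2j-4}/h_{2j-2}.
$$
The preceding stage will ensure that the $s$ values of $b$ are distinct. For $j=1$ take arbitrary distinct values of $b$, and $c=0$.

Choose $\beta$ strictly between the two middle values of $b$. Number the vectors by $a=1,\dots,s$ so that $(-1)^a(b_a-\beta)>0$. For a small $\delta>0$ define an increasing sequence by
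$$
p_0=1,\qquad p_a=p_{a-1}+\delta(-1)^a(b_a-\beta). \tag{4}
$$
Append to the $a$-th vector the coordinates
$$
h_{2j-1}=-(p_{a-1}+p_a)h_{2j-2},\qquad
h_{2j}=\big(T(p_{a-1}+p_a)+p_{a-1}p_a\big)h_{2j-2}. \tag{5}
$$
Then $h_{2j}>0$. Also,
$$
-h_{2j}/h_{2j-1}=T+(1/p_{a-1}+1/p_a)^{-1}
$$
is strictly increasing in $a$, so the values of $b$ at the next stage are distinct.

It remains to specify $\delta$. For $u\in\mathbb R^{2j-2}$ write $w=u_{2j-3}$ and $w'=u_{2j-4}$. For $g=w^2-\lambda(u)\in\mathcal G_{j-1}$ put
$$
g_{p,c}(u)=p^4w^2-p^2\lambda(u)+\delta^2p^2c\,w'. \tag{6}
$$
As $\delta\to0$, this tends to $g$ uniformly for bounded $u$, $p\in[1,p_s]$ and $|c|\le\max_a|c_a|$. Choose $\delta$ so small that $p_s\le2$ and that, for all these $p$ and $c$, the old pockets of order $j-1$ survive the replacement of every $g$ by $g_{p,c}$.

After all $k$ stages, add to $\mathcal F$ the $s$ vectors $(\mu^{-i}h_i)_{i=0}^{2k}$. The parameter $\mu>0$ is chosen last, and all limits below are taken as $\mu\to0$. The pocket of order $0$ survives because $h_0=1$.

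*Step 2: an identity.* Fix $j\ge1$, and use the numbering and constants of stage $j$. On $\mathbb R^{2j}$ set
$$
\xi=\mu y_{2j-1}-T,\qquad Z=\mu^2y_{2j-2},\qquad \omega=\mu^3y_{2j-3}/\delta,
$$
$$
\xi_a=\xi-p_a+(-1)^a\omega,\qquad S=Z+\delta\beta\omega-\xi^2+\omega^2 .
$$
Let $H_a$ be the affine function on $\mathbb R^{2j}$ of the $a$-th new vector, multiplied by $\mu^{2j}/h_{2j-2}$. By (5),
$$
H_a=Z-(p_{a-1}+p_a)\xi+p_{a-1}p_a+\delta b_a\omega+E_a,\qquad
E_a=\sum_{i\le2j-4}\mu^{2j-i}\frac{h_i}{h_{2j-2}}y_i .
$$
On the other hand,
$$
\xi_{a-1}\xi_a=(\xi-p_{a-1})(\xi-p_a)+(-1)^a(p_a-p_{a-1})\omega-\omega^2 .
$$
Together with (4), this gives
$$
H_a=S+\xi_{a-1}\xi_a+E_a. \tag{7}
$$

Where $Z>0$, put $u=(y_0,\dots,y_{2j-3})/y_{2j-2}$, so that $\omega=\mu Zw/\delta$. For each old $g=w^2-\lambda(u)\in\mathcal G_{j-1}$ define
$$
\begin{aligned}
\hat g&=\xi^2-Z-\delta\beta\omega-(\mu/\delta)^2Z\lambda(u)\\
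&=-S+(\mu/\delta)^2\big(Z^2w^2-Z\lambda(u)\big).
\end{aligned} \tag{8}
$$
The expression $Z\lambda(u)$ is linear in $y$. Hence $\hat g/\mu^2$ extends to a parabolic function on $\mathbb R^{2j}$, which we add to $\mathcal G_j$.

*Step 3: the old pockets.* Uniformly for bounded $y$,
$$
H_a\to h_{2j}/h_{2j-2}>0,\qquad \hat g\to T^2>0 .
$$
Thus the old pockets of order $j$ survive for small $\mu$.

*Step 4: the new pockets.* Fix $a\in\{1,\dots,s-1\}$ and an old pocket $U$ of order $j-1$. Use the coordinates
$$
u,\qquad \sigma=(\delta/\mu)^2S,\qquad \tau=(\delta/\mu)^2\xi_a .
$$
With $q=p_a+(\mu/\delta)^2\tau$, the inverse change of coordinates is determined by
$$
Z=\frac{q^2+(\mu/\delta)^2\sigma}{1+\mu w\big(\beta+2(-1)^aq/\delta\big)},\qquad
\xi=q-(-1)^a\mu Zw/\delta .
$$
On any fixed bounded open set of triples $(u,\sigma,\tau)$, this is therefore a valid change of coordinates for small $\mu$. Uniformly on that set, $\xi\to p_a$, $Z\to p_a^2$ and $\omega\to0$. Also $E_l=\mu^2c_lZw'+O(\mu^3)$ for every $l$. By (7),
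$$
\begin{aligned}
(\delta/\mu)^2H_a&\to A:=\sigma+(p_a-p_{a-1})\tau+\delta^2p_a^2c_aw',\\
(\delta/\mu)^2H_{a+1}&\to B:=\sigma-(p_{a+1}-p_a)\tau+\delta^2p_a^2c_{a+1}w'.
\end{aligned}
$$
The map $(u,\sigma,\tau)\mapsto(u,A,B)$ is linear and invertible. Put
$$
\alpha=\frac{p_{a+1}-p_a}{p_{a+1}-p_{a-1}}\in(0,1),\qquad c=\alpha c_a+(1-\alpha)c_{a+1}.
$$
Then $\alpha A+(1-\alpha)B=\sigma+\delta^2p_a^2cw'$. Equations (6) and (8) give
$$
(\delta/\mu)^2\hat g\to g_{p_a,c}(u)-\alpha A-(1-\alpha)B. \tag{9}
$$
For every old vector $f$,
$$
\mu^2f^{[j]}(y)/Z\to f^{[j-1]}(u). \tag{10}
$$

We claim that, for large $L$, the set $\{u\in U,\ |A|\le L,\ |B|\le L\}$ is a pocket of the limit functions $A$, $B$, (9) and (10). Consider a point of its boundary.

- If $A<0$ or $B<0$, there is nothing to prove.
- If $A,B\ge0$ and $u\in\partial U$, the choice of $\delta$ makes some $f^{[j-1]}(u)$ or some $g_{p_a,c}(u)$ negative. Hence a function in (9) or (10) is negative.
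- If $A,B\ge0$ and one of them equals $L$, every function in (9) is negative for large $L$. There is at least one such function, since the presence of $U$ means that $\binom t{j-1}>0$.

To obtain a witness, take a witness $u$ for the family perturbed by (6), and let $A=B>0$ be small. This proves the claim.

The remaining functions are positive on this set for small $\mu$. Indeed, for $l\ne a,a+1$, equation (7) gives
$$
H_l\to(p_a-p_{l-1})(p_a-p_l)>0 .
$$
For an old member $g=y_{2j-1}^2-\lambda(y)$ of $\mathcal G_j$, inequality (3) and $1\le p_a\le2$ give
$$
\mu^2g\to(T+p_a)^2-p_a^2\Big(\lambda_{2j-2}+\sum_{i<2j-2}\lambda_iu_i\Big)>0 .
$$
By Lemma 1, the pair $(a,U)$ yields a pocket of order $j$ for all small $\mu$.

Different indices $a$ are separated by the value of $\xi$, and different sets $U$ by the value of $u$. The new pockets also miss the old ones, because $y_{2j-1}\to\infty$ on them. There are finitely many conditions, so one small $\mu$ serves for all $j$, $a$ and $U$. ∎

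We now turn the half-spaces and quadrics into balls. An inversion then doubles the number of pockets while reusing all the balls that came from half-spaces.

**Theorem 1.** *For $t\ge k\ge1$ and even $s\ge2$,*
$$
V\Big(2k,\ ts+2\binom tk\Big)\ge2\binom tk(s-1)^k-2 .
$$
*Consequently, for fixed $k$ and $m\to\infty$,*
$$
V(2k,m)\ge\frac2{k!}m^k\big(1-O(m^{-1/(k+1)})\big).
$$

*Proof.* Take the family of order $k$ from Lemma 2. Add $\eta^2\sum_{i<2k-1}y_i^2$ to each parabolic function, with $\eta>0$ small enough to preserve the pockets. In the coordinates
$$
x=(\eta y_0,\dots,\eta y_{2k-2},y_{2k-1})
$$
we have $ts$ affine functions $f$ and $\binom tk$ ball functions $g$ with quadratic part $\|x\|^2$.

Move the origin to the witness of one pocket, and discard that pocket. Now $f(0)>0$, and $g=\|x\|^2+b^Tx+c$ with $c>0$. The remaining pockets avoid the origin. For $\rho>0$ define the ball functions
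$$
f_\rho(x)=f(x)+\frac{f(0)}{\rho^2}\|x\|^2,\qquad
g_\rho(x)=1+\frac{b^Tx}{\rho^2}+\frac{c\|x\|^2}{\rho^4}.
$$
As $\rho\to\infty$, one has $f_\rho\to f$ and $g_\rho\to1$ uniformly on bounded sets. For large $\rho$, the family of all $f_\rho$, $g$ and $g_\rho$ therefore retains the remaining pockets.

The inversion $\iota(x)=\rho^2x/\|x\|^2$ satisfies
$$
f_\rho\circ\iota=\frac{\rho^2}{\|x\|^2}f_\rho,\qquad
g\circ\iota=\frac{\rho^4}{\|x\|^2}g_\rho,\qquad
g_\rho\circ\iota=\frac{g}{\|x\|^2}.
$$
So the images of the pockets under $\iota$ are pockets of the same family. For large $\rho$ they are disjoint from the originals. This proves the first inequality.

For the second, take $t=\lfloor m^{1/(k+1)}\rfloor$ and the largest even $s$ with $ts+2\binom tk\le m$. Then $t(s-1)=m-O(m^{k/(k+1)})$ and $\binom tk=(1-O(1/t))\,t^k/k!$. ∎

In $\mathbb R^3$ we use a different arrangement, with three clusters of balls instead of the two clusters of the product construction. It rests on a planar lemma.

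**Lemma 3.** *For even $s\ge2$ there are sets $X_1,X_2,X_3\subset\mathbb R^2$, of sizes $s+1$, $s+1$ and $s+2$, and weights $c_{ij}:X_i\to\mathbb R$ for $i\ne j$, with the following property. If*
$$
F_{ij}(Y)=\max_{v\in X_i}\big(v^TY-c_{ij}(v)\big),
$$
*then each function $\Psi_{ij}(Y)=\|Y\|^2-F_{ij}(Y)-F_{ji}(Y)$ has at least $s^2$ strict local maxima of value $0$.*

*Proof.* Write $Y=(x,y)$. For $\eta,K>0$ put
$$
\phi_K(x)=\max_{0\le a\le s}\big((2a+1)\eta x-a(a+1)\eta^2/K\big).
$$
The slopes of $\phi_K$ do not depend on $K$. The function
$$
Kx^2-\phi_K(x)=K\min_{0\le a\le s}\Big(x-\frac{a\eta}K\Big)\Big(x-\frac{(a+1)\eta}K\Big)
$$
has strict local maxima of value $0$ at $x=a\eta/K$, for $1\le a\le s$. Take
$$
X_1=\{((2a+1)\eta,0):0\le a\le s\},\qquad X_2=\{(0,(2a+1)\eta):0\le a\le s\},
$$
$$
X_3=\{\pm2^a(1,(-1)^a):1\le a\le s/2+1\}.
$$
For the pair $\{1,2\}$, use $F_{12}=\phi_1(x)$ and $F_{21}=\phi_1(y)$.

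For the pair $\{2,3\}$, set $p_a=2^{a+1}/3$ and $\xi_a=x-p_a-3(-1)^ay$. Give both points $\pm2^a(1,(-1)^a)$ the weight $p_{a-1}p_a$. One has
$$
x^2-9y^2-\big(2^ax+(-1)^a2^ay-p_{a-1}p_a\big)=\xi_{a-1}\xi_a .
$$
Hence $G=x^2-9y^2-F_{32}$ is the minimum of these products and of their images under $Y\mapsto-Y$.

Let $1\le a\le s/2$. Near $(p_a,0)$, all the products other than $\xi_{a-1}\xi_a$ and $\xi_a\xi_{a+1}$ are positive, and $\xi_{a-1}>0>\xi_{a+1}$. In this neighborhood $G\le0$, with equality exactly on the line $\xi_a=0$. The symmetric statement holds near $(-p_a,0)$. This gives $s$ segments crossing the $x$-axis, independent of $\eta$.

Now take $F_{23}=\phi_{10}(y)$, so that
$$
\Psi_{23}=G+\big(10y^2-\phi_{10}(y)\big).
$$
For small $\eta$, each segment crosses all the lines $y=l\eta/10$, $1\le l\le s$. Each crossing is a strict local maximum of value $0$.

Finally, exchanging $x$ and $y$ preserves $X_3$ and exchanges $X_1$ with $X_2$. This settles the pair $\{1,3\}$. ∎

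**Theorem 2.** *For even $s\ge2$, one has $V(3,3s+4)\ge3s^2$. In particular, $V(3,m)\ge m^2/3-O(m)$.*

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $w\in\mathbb R^2$ with respect to an equilateral triangle of side $1$ centered at the origin. The sphere $\|w\|^2+\|y\|^2=1/3$ in $\mathbb R^2\times\mathbb R^2$ has the equation
$$
\|y\|^2=\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1. \tag{11}
$$
For each pair $\{i,j\}$, surround the $s^2$ maxima from Lemma 3 by disjoint closed disks on whose boundaries $\Psi_{ij}<0$. Choose $\gamma>0$ such that $\Psi_{ij}<-2\gamma$ on all these boundaries. For $v\in X_i$ and $\{i,j,l\}=\{1,2,3\}$ define the affine function
$$
f_{i,v}=\lambda_i-\rho\,v^Ty+\rho^2\big(\gamma+c_{ij}(v)\lambda_l+c_{il}(v)\lambda_j\big).
$$

Consider the point of the sphere where $y=0$ and $w$ is the $l$-th vertex of the triangle. Near this point, $y$ and $\lambda_i$ are coordinates on the sphere. Put $y=\rho Y$ and $\lambda_i=\rho^2Z$. For bounded $(Y,Z)$, equation (11) gives
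$$
\lambda_j=\rho^2(\|Y\|^2-Z)+O(\rho^4).
$$
As $\rho\to0$, uniformly for bounded $(Y,Z)$, we have $f_{l,v}\to1$ and
$$
\rho^{-2}f_{i,v}\to Z-v^TY+c_{ij}(v)+\gamma,\qquad
\rho^{-2}f_{j,v}\to\|Y\|^2-Z-v^TY+c_{ji}(v)+\gamma .
$$
The limit functions are all nonnegative exactly when
$$
F_{ij}(Y)-\gamma\le Z\le\|Y\|^2-F_{ji}(Y)+\gamma .
$$
This interval has length $2\gamma$ at each chosen maximum, and it is empty on the boundary of the surrounding disk $D$. Thus $D\times[-L,L]$ is a pocket of the limit functions for large $L$.

By Lemma 1, the $3s+4$ functions have $3s^2$ pockets on the sphere for small $\rho$. Project stereographically from a point with $w=0$. For small $\rho$, this point lies outside the pockets and all the functions are positive there. They therefore become ball functions on $\mathbb R^3$, up to positive factors. ∎

## 3 Application: Peaks of the Distance

We return to (1) and translate $C_0$ to the origin. As in [3], consider the polyhedron
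$$
\mathcal P_{R^2}=\{x:R^2-2C_i^Tx+\|C_i\|^2\le r^2,\quad i=1,\dots,m\}.
$$
On the sphere $\mathcal S_R=\{\|x\|=R\}$, its inequalities agree with those of $\mathcal Q$. Put
$$
\mathcal Z_R=\mathcal Q\cap\mathcal S_R=\mathcal P_{R^2}\cap\mathcal S_R .
$$

**Lemma 4.**

1. *If $\mathcal Q$ contains a point of norm less than $R$, then $\mathcal L_R$ and $\mathcal Z_R$ have the same number of components.*
2. *If (2) holds and $C_0\notin\operatorname{int}\mathcal K$, there is at most one peak at each level.*
3. *If $C_0\in\operatorname{int}\mathcal K$, there are at most $\Phi(n,m)$ peaks at each level.*

*Proof.* Suppose that a closed convex set $E$ contains a point $o$ with $\|o\|<R$. Sliding points toward $o$ is a deformation retraction of $E\cap\{\|x\|\ge R\}$ onto $E\cap\mathcal S_R$. Taking $E=\mathcal Q$ proves the first assertion.

If $\mathcal Q$ has no such point, then $\mathcal L_R=\mathcal Q$ is convex. For the other two assertions it therefore suffices to count the components of $\mathcal Z_R$, and we may assume that $\mathcal Z_R$ has at least two points. Their midpoint lies in $\mathcal P_{R^2}$ and has norm less than $R$. Hence $\mathcal Z_R$ is also a deformation retract of
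$$
\mathcal P^+=\mathcal P_{R^2}\cap\{\|x\|\ge R\}.
$$

If $0\notin\operatorname{int}\mathcal K$, there is $v\ne0$ with $C_i^Tv\ge0$ for all $i$. By (2), $x^Tv\ge0$ on $\mathcal Q$. For $x,x'\in\mathcal Z_R$, the rays $x+\tau v$ and $x'+\tau v$, $\tau\ge0$, therefore lie in $\mathcal P^+$. For large $\tau$, so does the segment joining these two points. Thus $\mathcal P^+$ is connected.

If $0\in\operatorname{int}\mathcal K$, no such $v$ exists, so $\mathcal P_{R^2}$ is bounded. In each component of $\mathcal P^+$ choose a point of largest norm. It is a vertex of $\mathcal P_{R^2}$. Otherwise it would be the midpoint of a segment in $\mathcal P_{R^2}$, and the norm would increase strictly along one half of that segment. McMullen's bound finishes the proof. ∎

### 3.1 Construction of equal balls from a union of balls

**Lemma 5.** *Let $n\ge3$, $m\ge n+2$ and $\varepsilon>0$. There is an instance with $m$ balls of radius $2$ such that:*

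1. *no $n+1$ centers lie in a hyperplane, and (2) holds;*
2. *$C_0$ lies in $\operatorname{int}\mathcal K$, within distance $\varepsilon$ of the centroid of a facet;*
3. *there are at least $V(n-1,m-n-1)$ peaks at level $1$.*

*Proof.* Put $N=V(n-1,m-n-1)$. By Lemma 1, there are $m-n-1$ functions
$$
f(u)=\|u\|^2+2b^Tu+c
$$
on $\mathbb R^{n-1}$ with $N$ pockets, repetitions being allowed.

Choose a simplex $q_1,\dots,q_n$ in the unit ball of $\mathbb R^{n-1}$, with the origin in its interior and with $\|q_1+\dots+q_{n-1}\|<\varepsilon$. Let $e=(0,\dots,0,1)\in\mathbb R^n$. For small $\rho>0$ take $C_0=0$ and the $m$ centers
$$
C_f=\Big(\rho b,\ -1+\rho^2\frac{c+\|b\|^2}4\Big),\qquad
A=(3-\rho)e,\qquad
D_i=\Big(q_i,\frac1{n-1}\Big)\quad(1\le i\le n).
$$
Move each center by at most $\rho^3$ to obtain general position.

As $\rho\to0$, the hull $\mathcal K$ converges to the bipyramid over $D_1,\dots,D_n$ with apexes $-e$ and $3e$. Both $0$ and $e$ are interior points of this bipyramid. The balls $\bar{\mathcal B}(-e,2)$ and $\bar{\mathcal B}(3e,2)$ meet only at $e$, so $\mathcal Q$ eventually lies in any given neighborhood of $e$. This proves (2) and $C_0\in\operatorname{int}\mathcal K$ for small $\rho$.

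The points $D_1,\dots,D_{n-1}$ span a ridge of the bipyramid. Project along this ridge onto a plane. Seen from the image of the ridge, the images of $-e$, $D_n$ and $3e$ lie in an open half-plane, in this strict angular order. For small $\rho$, one of the two extreme directions among the remaining centers therefore belongs to some $C_f$. That center and $D_1,\dots,D_{n-1}$ span a facet of $\mathcal K$. Its centroid tends to $(q_1+\dots+q_{n-1},0)/n$, which proves the second assertion.

Parametrize the unit sphere near $e$ by $x(u)=(\rho u,\sqrt{1-\rho^2\|u\|^2})$. Uniformly for bounded $u$,
$$
\begin{aligned}
4-\|x(u)-C_f\|^2&=\rho^2f(u)+O(\rho^3),\\
4-\|x(u)-A\|^2&=4\rho+O(\rho^2),\\
4-\|x(u)-D_i\|^2&\ge2-O(\rho).
\end{aligned}
$$
By Lemma 1, these functions have $N$ pockets on the unit sphere for small $\rho$. Hence $\mathcal Z_1$ has at least $N$ components. If $N\ge1$, a witness is an interior point of $\mathcal Q$, so $\mathcal Q$ contains points of norm less than $1$. Lemma 4 now gives at least $N$ peaks. ∎

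### 3.2 The number of peaks

**Theorem 3.** *For $n\ge3$ and $m\ge n+2$,*
$$
V(n-1,m-n-1)\le M(n,m)\le\Phi(n,m). \tag{12}
$$
*For fixed odd $n=2k+1$ and $m\to\infty$,*
$$
M(n,m)=\big(1-O(m^{-1/(k+1)})\big)\,\Phi(n,m).
$$
*In dimension four,*
$$
m^2/3-O(m)\le M(4,m)\le m(m-3)/2 .
$$
*For every $\varepsilon>0$, the lower bounds are realized by instances satisfying (2), with $r=2$, centers in general position, and $C_0$ within distance $\varepsilon$ of the centroid of a facet of $\mathcal K$.*

*Proof.* Lemmas 4 and 5 give (12) and the last assertion. The other estimates follow by inserting Theorems 1 and 2 in (12). ∎

**Corollary 1.** *For fixed $k\ge1$ and $m\to\infty$, the maximum number of voids in a union of $m$ balls of arbitrary radii in $\mathbb R^{2k}$ is $(2/k!+o(1))m^k$.*

*Proof.* Theorem 1 gives the lower bound. By (12), $V(2k,m)\le\Phi(2k+1,m+2k+2)$. ∎

**Remark 1.** The peaks in Theorem 3 are finitely many disjoint compact sets, so a highest point of each is a local maximizer of (1). Moving $C_0$ by less than $\varepsilon$, onto the facet, leaves at most one peak at every level. Thus this connectedness cannot be extended to a neighborhood of the facets whose width depends only on $n$, $m$ and $r$. The theorem does not address neighborhoods that depend on the particular centers.

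## 4 Conclusion

When an intersection of equal balls lies in the interior of the convex hull of the centers, every nonempty superlevel set of the distance to a boundary point of the hull is connected. At arbitrarily small depth inside the hull, the number of components can reach McMullen's bound up to a factor $1-o(1)$, in every fixed odd dimension $n\ge3$. The same construction determines the leading constant for the number of voids in a union of balls of arbitrary radii in every fixed even dimension.

For even $n\ge4$ the leading constant of $M(n,m)$ is not determined here. For $n=4$ the bounds are $1/3$ and $1/2$. The corresponding constants for exactly tied global maximizers, and for voids of congruent balls, are also not settled by these constructions.
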